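# Neural networks of low rank with prescribed number and length of cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous network of $M$ spins whose synaptic matrix has rank at most $p$ has at most $\Phi=\sum_{j\le p}\binom Mj$ periodic states. We show that, for fixed $p$ and $\epsilon>0$, large $M$ and unrestricted real couplings and thresholds, this bound can be almost exhausted by cycles of any common length $T\ge2$. Whenever $NT\le(1-\epsilon)\Phi$, some such network has exactly $N$ attractors, each of period $T$. In particular, the longest period is asymptotic to $M^p/p!$.

Period one is a true exception. For each $p\ge2$ there is $c_p>0$ such that, for large $M$, no such network has more than $(1-c_p)\Phi$ fixed points.

## 1. Introduction

We study the spin networks

$$s_i(t+1)=\operatorname{sgn}\Big(\sum_{j=1}^M K_{ij}s_j(t)+\theta_i\Big)\qquad i=1,\dots,M \tag{1.1}$$

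with $\operatorname{sgn}0=-1$, whose couplings obey the generalized Hebb rule

$$K_{ij}=\sum_{l=1}^p A_{il}B_{lj}. \tag{1.2}$$

The real parameters $A,B,\theta$ are arbitrary, so self-couplings are allowed. We call (1.1), (1.2) an *$(M,p)$-network*. Its attractors are its cycles, and 'period' always means least period.

Vakulenko and Gordon [1] showed that these networks approximate any continuous map of a $p$-dimensional cube. Couplings of low rank have since become a common model in neuroscience [2]. For $p=1$ it is observed in [1] that a period cannot exceed the number of intervals cut out by the thresholds, in contrast with the exponentially long cycles of other asymmetric networks. What lies between these two cases? How many cycles, and how long, does rank $p$ permit?

An upper bound comes from geometry. The number of cells into which $M$ hyperplanes divide $\mathbb R^p$ is at most

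$$\Phi(M,p)=\sum_{j=0}^p\binom Mj \tag{1.3}$$

with equality in general position [3]. This number bounds the number of periodic states (see section 2). The same count is used in [4] to enumerate the fixed points of piecewise linear networks of low rank. It is not evident that the dynamics can use most of the cells. There are about $M^p/p!$ of them, and only $O(M)$ parameters are available to make their images distinct.

Without a restriction on the rank, a single cycle can contain all $2^M$ states [5–7]. Networks with many long and robust cycles are constructed in [8], and cycles of random networks are counted in [9]. For rank $p$, the standard device of running independent networks with coprime periods (see, for example, [10]) can be applied to $p$ networks of rank one. It gives at most $(M/p+1)^p$ states, which for large $M$ is only a fraction $p!/p^p$ of (1.3). To our knowledge, the leading constant was not known for any $p\ge2$.

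We prove that (1.3) is asymptotically attained by every period $T\ge2$, from two-cycles up to a single cycle that attracts all initial states. We also prove that, for $p\ge2$, it is not attained by fixed points.

## 2. Main mathematical results

As in [1], we pass to hidden coordinates $q\in\mathbb R^p$. A *step function with $m$ neurons* is a function

$$F(q)=b_0+\sum_{i=1}^m b_i\,[\ell_i(q)>0] \tag{2.1}$$

where the $\ell_i$ are affine and $[\cdot]$ denotes the indicator. If its values lie in $\mathbb R^p$, we call it a *step map*.

Put $\sigma(q)=(\operatorname{sgn}\ell_i(q))_i$ and $\tau(s)=b_0+\frac12\sum_i b_i(1+s_i)$. Then $F=\tau\circ\sigma$, while $\sigma\circ\tau$ is an $(m,p)$-network, and every such network arises in this way. The cycles of the two maps correspond bijectively and have equal periods. Idle neurons, with $b_i=0$, can always be added.

Lowering the thresholds slightly removes all zero arguments in (1.1) without changing the dynamics. Every periodic state is then the sign vector of an open cell. Hence there are at most $\Phi(M,p)$ periodic states.

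### 2.1. Cycles

**Theorem 1.** *Fix $p\ge1$ and $\epsilon>0$, and let $M\ge M_0(p,\epsilon)$. For all integers $N\ge1$ and $T\ge2$ with*

$$NT\le(1-\epsilon)\,\Phi(M,p) \tag{2.2}$$

*there is an $(M,p)$-network that has exactly $N$ cycles, each of period $T$.*

Thus every initial state falls onto one of these $N$ cycles. Note that $M_0$ depends on neither $N$ nor $T$. For fixed $p$ we obtain two consequences.

(1) The longest period of an $(M,p)$-network is $(1+o(1))M^p/p!$. The least number of neurons needed for a given period $T\to\infty$ is $(1+o(1))(p!\,T)^{1/p}$, whatever the arithmetic of $T$.

(2) If $2\le T=o(M^p)$, the largest possible number of cycles of period $T$ is $(1+o(1))M^p/(p!\,T)$.

The rank may also grow with $M$.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $\rho$ with the following property. If $p\ge1$, $M\ge\rho p$ and $1\le T\le(1-\epsilon)^p\Phi(M,p)$, then some $(M,p)$-network has exactly one cycle, and its period is $T$.*

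In particular, if $p\to\infty$ and $p=o(M)$, the $p$th root of the longest period is $(1+o(1))\,eM/p$.

### 2.2. Fixed points

For $p=1$ a step map can take arbitrary values on $M+1$ intervals, so $\Phi(M,1)$ fixed points are possible. In every higher rank the condition $T\ge2$ of theorem 1 is necessary.

**Theorem 3.** *For each $p\ge2$ there is $c_p>0$ such that, for all sufficiently large $M$, every $(M,p)$-network has at most $(1-c_p)\Phi(M,p)$ fixed points.*

Theorem 1 is proved in section 3 and appendix A, theorem 2 in appendix B, and theorem 3 in section 4.

## 3. Construction of networks with prescribed cycles

### 3.1. Outline of proof

We arrange most of the neurons in $k$ thin bundles of about $n$ parallel hyperplanes, with $1\ll k\ll n$. Any $p$ bundles cross in a grid of $n^p$ cells, and these grids together contain about $(kn)^p/p!$ cells.

The difficulty is that one bundle serves many grids but has only one set of outgoing weights. We therefore cannot choose the dynamics separately in each grid. Instead we accept the integer matrix that the shared weights produce, and turn it into a permutation by reducing modulo a coarse lattice. Such a reduction needs few additional neurons. Its one-dimensional prototype is the map $i\mapsto 2i-1 \bmod M$ of [1].

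### 3.2. Schemes

Fix integers $k\ge p$, $n\ge2$ and $\lambda\ge1$, and put $G=\{0,\dots,n-1\}^p$. The hyperplanes

$$\langle\alpha_a,q\rangle=a^p\qquad \alpha_a=(1,a,\dots,a^{p-1})\qquad a=1,\dots,k \tag{3.1}$$

are in general position: any $p$ of them meet in one point, a *vertex*, and no $p+1$ meet. For a vertex $v$, let $A_v$ be the Vandermonde matrix whose rows are the corresponding $\alpha_a$. Let $B_v=\lambda A_v^*$, where the star denotes the transpose.

Choose two further points $u_1,u_2$ lying on none of the hyperplanes, and put $A_v=1$, $B_v=0$ at these points. The vertices together with $u_1,u_2$ are called *sites*. There are $R=\binom kp+2$ sites.

A *slab* is a set $\{x:\gamma_0<\langle\gamma,x\rangle\le\gamma_1\}$ with $\gamma\ne0$ and finite $\gamma_0,\gamma_1$. Its indicator uses two neurons. A *scheme* assigns to each site $v$:

- a successor site $v^+$;
- a function $g_v$, which is a finite sum of slab indicators multiplied by vectors of $\mathbb Z^p$;
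- a *forbidden set* $Z_v$, which is a finite union of slabs.

If $u_1^+=u_2$, the scheme may also have a *waiting set* $Y$, which is a finite union of disjoint parallel slabs.

The scheme acts on pairs $(v,x)$ with $x\in G$ by

$$(v,x)\mapsto(v',y)\qquad y=A_{v^+}B_vx+g_v(x). \tag{3.2}$$

Here $v'=v^+$, except that $v'=u_1$ when $v=u_1$ and $x\in Y$. The map is undefined if $x\in Z_v$ or $y\notin G$.

**Proposition 1.** *Suppose that a scheme uses $m$ slabs in total and has $N_0$ cycles, all of period $T$. For every $1\le N\le N_0$ there is a step map of $\mathbb R^p$ with at most $kn+2m+O_{k,p}(1)$ neurons that has exactly $N$ cycles, all of period $T$.*

The proof is in appendix A. To count slabs we use one observation. Let $E$ be a real and $W$ an integer $p\times p$ matrix, and let $\|E\|$ be the sum of the absolute values of the entries of $E$. Then, on $G$,

$$W\lfloor Ex\rfloor\ \text{ can be written with at most }\ n\|E\|+2p\ \text{ slabs}. \tag{3.3}$$

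Integer parts are taken coordinatewise, and one slab is used for each value of each coordinate of $\lfloor Ex\rfloor$.

### 3.3. Short periods

**Lemma 1.** *Fix $k$, $T\ge2$ and $\eta>0$. For a suitable $\lambda$ and all large $n$ there is a scheme with at most $n$ slabs whose cycles all have period $T$ and together contain at least $(1-\eta)\binom kp n^p$ states.*

*Proof.* Let $v^+=v$ for every site, and forbid all of $G$ at $u_1$ and $u_2$. At a vertex $v$ put

$$C=A_vB_v=\lambda A_vA_v^*\qquad \Lambda=C^T-1\qquad E_d=(C^d-1)\Lambda^{-1}$$

where $C^T$ is the $T$th power. The lattice $\Lambda\mathbb Z^p$ is the one classically used to count periodic points of a toral endomorphism [11].

The matrix $C$ is positive definite, with eigenvalues proportional to $\lambda$. Since $T\ge2$, for large $\lambda$ the matrices $\Lambda^{-1}$, $\Lambda^{-1}C$ and $E_1,\dots,E_{T-1}$ are invertible and have norm $O(1/\lambda)$. Here the constants depend only on $k,p,T$. Define

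$$g_v(x)=\Lambda\lfloor\Lambda^{-1}x\rfloor-\Lambda\lfloor\Lambda^{-1}Cx\rfloor. \tag{3.4}$$

By (3.3), this requires $O(1+n/\lambda)$ slabs.

Consider $f(x)=Cx+g_v(x)$ on all of $\mathbb Z^p$, with $g_v$ given by (3.4). In the variable $\xi=\Lambda^{-1}x$ it reads $\xi\mapsto\lfloor\xi\rfloor+\{C\xi\}$, where braces denote the fractional part. As $C$ is an integer matrix, the $d$th iterate is $\xi\mapsto\lfloor\xi\rfloor+\{C^d\xi\}$. Consequently

$$f^d(x)=x\quad\Longleftrightarrow\quad E_dx\in\mathbb Z^p.$$

Since $E_T=1$, the map $f^T$ is the identity. Also, $\lfloor\xi\rfloor$ is preserved, so the diameters of the orbits are bounded independently of $n$.

Forbid those $x\in G$ for which the first coordinate of $E_dx$ is an integer for some $1\le d<T$. Each such coordinate is a non-zero linear form. It takes $O(1+n/\lambda)$ integer values on $G$, each at no more than $n^{p-1}$ points. Thus $Z_v$ needs $O(1+n/\lambda)$ thin slabs and contains $O(n^{p-1}+n^p/\lambda)$ points of $G$.

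All remaining cycles have period exactly $T$. The orbits meeting $Z_v\cap G$ contain at most $T|Z_v\cap G|$ points. The orbits leaving $G$ contain $O_\lambda(n^{p-1})$ points of $G$. Taking first $\lambda$ and then $n$ large proves the lemma. ∎

For $T=1$ the matrix $\Lambda^{-1}C$ is close to the identity, and (3.4) would cost about $pn$ slabs at every vertex. Theorem 3 shows that no other construction can reach (1.3) in this case either.

### 3.4. Long periods

**Lemma 2.** *Let $0<\eta<\frac12$, $n\equiv1 \pmod{k!}$ and $T\ge R^2/\eta$. There is a scheme with at most $(p^2+2p+2/\eta)n+O_{k,p}(1)$ slabs whose cycles all have period $T$ and number at least $\lfloor(1-2\eta)Rn^p/T\rfloor$.*

*Proof.* Take $\lambda=1$ and forbid nothing. Arrange the sites in a ring: first $u_1$, then $u_2$, then all the vertices, then $u_1$ again.

At a vertex $v$ put $C_v=A_{v^+}B_v$ and $g_v(x)=-n\lfloor C_vx/n\rfloor$, so that $y=C_vx\bmod n$. By (3.3), all the vertices together use $O_{k,p}(1)$ slabs. By the Vandermonde formula, every prime factor of $\det C_v$ is less than $k$. Hence $C_v$ is invertible modulo $n$.

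Let $W$, with entries in $\{0,\dots,n-1\}$, be the inverse modulo $n$ of the composition of the $C_v$ along the ring. Put $g_{u_2}(x)=Wx-n\lfloor Wx/n\rfloor$. This uses at most $(p+p^2)n+4p$ slabs. Now every state $(u_2,x)$ reaches $(u_1,x)$ after $R-1$ steps.

At $u_1$ we install a counter. Write $T=Rl+r$ with $0\le r<R$, and let $h=l+r$. Then

$$h\le T/R+R\le(1+\eta)T/R. \tag{3.5}$$

Let $d$ be the least element of $\{1,\dots,p\}$ with $n^d\ge h/\eta$, and let $d=p$ if there is none. Put

$$z(x)=x_1+nx_2+\dots+n^{d-1}x_d\qquad J=\lfloor n^d/h\rfloor.$$

The choice of $d$ gives $J\le n/\eta$. With $e_i$ the coordinate vectors, the map

$$x\mapsto x+e_1+\sum_{i=1}^{d-1}(e_{i+1}-ne_i)\,[x_1+\dots+x_i=i(n-1)]$$

increases $z$ by one and preserves $x_{d+1},\dots,x_p$. It leaves $G$ only when $z=n^d-1$.

On each level $z=jh-1$, where $1\le j\le J$, the first $d$ coordinates of a point of $G$ are constant. By adding a constant vector on a thin slab, we can therefore send this level to the level $z=(j-1)h$ of $G$. Let $g_{u_1}$ be the map with these $J$ corrections. Let $Y$ consist of $J$ slabs selecting the values $(j-1)h\le z<(j-1)h+r$. The site $u_1$ uses at most $pn+2J+3p$ slabs.

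Every infinite orbit visits $u_1$. If $z\ge Jh$ there, the counter grows until the orbit leaves $G$. Otherwise the counter runs cyclically through $h$ values. For $r$ of them the orbit waits one step at $u_1$, and for the other $l$ it goes round the ring. Its period is thus $r+lR=T$.

There are $Jn^{p-d}$ cycles. This is at least $(1-\eta)n^p/h$ if $n^d\ge h/\eta$, and equals $\lfloor n^p/h\rfloor$ otherwise. Now apply (3.5). ∎

### 3.5. Proof of theorem 1

Take a small $\eta>0$, and choose $k$ so that

$$\binom kp\ge(1-\eta)\frac{k^p}{p!}\qquad 2(p^2+2p+2/\eta)+1\le\eta k.$$

Let $n$ be the largest integer with $n\equiv1\pmod{k!}$ and $(1+\eta)kn\le M$. Use lemma 1 for the finitely many $T<R^2/\eta$, and lemma 2 for all other $T$.

For large $M$, uniformly in $T$, proposition 1 realizes the resulting scheme with at most $M$ neurons. The scheme has at least $\lfloor S/T\rfloor$ cycles, where

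$$S=(1-2\eta)\binom kpn^p\ge\Big(\frac{(1-2\eta)(1-\eta)}{(1+\eta)^p}-o(1)\Big)\Phi(M,p).$$

If $\eta$ is small and $M$ is large, (2.2) gives $N\le\lfloor S/T\rfloor$. Proposition 1 then supplies a network with exactly $N$ cycles. ∎

## 4. The obstruction for fixed points

We now prove theorem 3. Once zero arguments have been removed from (1.1), a small perturbation of the $\ell_i$ does not change the spin dynamics. We may therefore assume that the hyperplanes $H_i=\{\ell_i=0\}$ are in general position. In this section, cells and vertices refer to these hyperplanes. There are $\Phi(M,p)$ cells and $\binom Mp$ vertices.

The map $F$ is constant on each cell. Call a cell *fixed* if it contains this constant value. Fixed cells correspond to fixed points of the network. Call a vertex *good* if all $2^p$ adjacent cells are fixed, and *bad* otherwise. Let $a_i$ be the gradient of $\ell_i$.

### 4.1. Rank two

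The idea is as follows. If two lines cross at a small angle $\delta$ among fixed cells, the next crossing at a small angle cannot occur until about $1/\delta$ further lines have been passed. Summing over all angles gives a logarithmic divergence, for which the lines have no room.

**Lemma 3.** *Let $\kappa=e^{-520}$. If $p=2$ and $M\ge\kappa^{-2}$, more than $\kappa^2M^2$ vertices are bad.*

*Proof.* Suppose the contrary.

*Step 1. Normalization.* Around a good vertex $\{i,j\}$ the four fixed points are $q$, $q+b_i$, $q+b_j$ and $q+b_i+b_j$. The function $\ell_i$ is negative at the first and third and positive at the other two. Hence

$$|\langle a_i,b_j\rangle|<\langle a_i,b_i\rangle. \tag{4.1}$$

Call $i$ *regular* if $H_i$ carries at most $\kappa M$ bad vertices. At most $2\kappa M$ indices are not regular. For regular $i$, multiply $\ell_i$ by a positive number so that $\langle a_i,b_i\rangle=1$.

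Choose regular $i_1,i_2$ maximizing $|\det(a_{i_1},a_{i_2})|$, and take the linear parts of $\ell_{i_1},\ell_{i_2}$ as coordinates. By Cramer's rule, $a_i\in[-1,1]^2$ for all regular $i$. Let $\Gamma$ be the set of regular indices that form good vertices with both $i_1$ and $i_2$. Then $|\Gamma|\ge(1-5\kappa)M$. Using (4.1), we obtain the Euclidean bounds

$$|a_i|\le\sqrt2\qquad |b_i|\le\sqrt2\qquad(i\in\Gamma).$$

Call an ordered pair $(i,j)$ of distinct indices *clean* if $i,j\in\Gamma$ and their vertex is good. At most $11\kappa M^2$ such pairs are not clean.

*Step 2. Crossings at small angles.* Let $\delta_{ij}>0$ be the distance between $a_i/|a_i|$ and $a_j/|a_j|$. Take a clean pair, and assume by symmetry that $\mu=|a_j|/|a_i|\ge1$. Then $|a_j-\mu a_i|\le\sqrt2\,\delta_{ij}$, so (4.1) gives

$$1>\langle a_j,b_i\rangle\ge\mu-2\delta_{ij}.$$

It follows that $|a_i-a_j|\le3\sqrt2\,\delta_{ij}$, and therefore

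$$|\langle a_i-a_j,b_l\rangle|\le6\delta_{ij}\qquad(l\in\Gamma). \tag{4.2}$$

Call a clean pair *thin* if $\delta_{ij}\le\frac1{12}$. By (4.2) with $l=j$, a thin pair satisfies $\langle a_i,b_j\rangle\ge\frac12$.

For $\delta\le\frac1{12}$, divide the unit circle into at most $7/\delta$ arcs of length at most $\delta$. By the Cauchy–Schwarz inequality, at least $\delta M^2/7$ ordered pairs have their unit normals in a common arc. Removing the pairs with $i=j$ and those that are not clean, we find

$$\#\{\text{thin pairs with }\delta_{ij}\le\delta\}\ge(\delta/7-12\kappa)M^2. \tag{4.3}$$

*Step 3. Thin crossings are far apart.* Orient every line. Let $(i,j)$ be thin, and let $j=j_0,j_1,\dots,j_m$, with $m\ge1$, index consecutive crossings of $H_i$. Assume that all the pairs $(i,j_r)$ are clean.

Beyond the vertex $\{i,j\}$, the function $\ell_j$ has a constant sign on $H_i$. The edge of $H_i$ following the vertex $\{i,j_r\}$ borders two fixed cells. Take the one on which $\ell_i$ and $\ell_j$ have opposite signs, and let $q_r$ be its fixed point. With $\psi=\ell_i-\ell_j$, we have

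$$q_r-q_{r-1}=\pm b_{j_r}\qquad |\ell_i(q_r)|\le|\psi(q_r)|.$$

The cell opposite to that of $q_0$ at the vertex $\{i,j\}$ has the fixed point $q_0\pm(b_i-b_j)$, and $\psi$ has the other sign there. By (4.2), $|\psi(q_0)|\le12\delta_{ij}$, and hence $|\psi(q_r)|\le(12+6r)\delta_{ij}$. All the numbers $\ell_i(q_r)$ have the same sign, so

$$|\langle a_i,b_{j_m}\rangle|=|\ell_i(q_m)-\ell_i(q_{m-1})|\le18m\,\delta_{ij}.$$

If $(i,j_m)$ is also thin, this forces

$$m\ge\frac1{36\,\delta_{ij}}. \tag{4.4}$$

*Final step.* For each thin pair $(i,j)$, follow $H_i$ to the next crossing that is thin or not clean. Discard $(i,j)$ if that crossing is not clean or does not exist. This discards at most $11\kappa M^2+M\le12\kappa M^2$ pairs.

The stretches followed along any one line do not overlap. By (4.4), the remaining pairs therefore satisfy $\sum1/\delta_{ij}\le36M^2$.

Let $\nu(\delta)$ count the remaining pairs with $\delta_{ij}\le\delta$. By (4.3), $\nu(\delta)\ge\delta M^2/14$ for $336\kappa\le\delta\le\frac1{12}$. Thus

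$$\sum\frac1{\delta_{ij}}=\int_0^\infty\frac{\nu(\delta)}{\delta^2}\,\mathrm d\delta\ge\frac{M^2}{14}\log\frac1{4032\,\kappa}>36M^2,$$

which is a contradiction. ∎

### 4.2. Higher rank

We first show that, for every $p\ge2$ and large $M$, at least $\kappa^2\binom Mp$ vertices are bad. For $p=2$ this follows from lemma 3. For $p>2$, take a set $I$ of $p-2$ indices and the plane $P=\bigcap_{j\in I}H_j$.

Consider a two-dimensional face in $P$ whose $2^{p-2}$ adjacent cells are fixed. Their fixed points have the form $q+\sum_{j\in I'}b_j$ with $I'\subset I$. The map $(\ell_j)_{j\in I}$ sends them into all the open orthants of $\mathbb R^{I}$, so the convex hull of their images contains $0$ in its interior.

This has two consequences. First, the span of the $b_j$, $j\in I$, is complementary to the direction of $P$. Let $\pi$ be the projection onto $P$ along this span. Second, $\pi(q)$ belongs to the convex hull of these fixed points. The other functions $\ell_i$ have constant signs on that hull, so $\pi(q)$ lies in the face under consideration.

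Suppose that $P$ contains a good vertex. Then $\pi$ is defined, and $\pi\circ F|_P$ is a planar step map with $M-p+2$ neurons in general position. We have just shown that every good vertex in $P$ is good for this planar map. By lemma 3, a fraction at least $\kappa^2$ of the vertices in $P$ are bad. The same is trivially true if $P$ has no good vertex. Averaging over $I$ proves the claim.

It remains to pass from vertices to cells. We use the zone theorem [12]: *for $M$ hyperplanes in $\mathbb R^p$ and one further hyperplane $H$, the sum of the numbers of faces of all cells meeting $H$ is $O_p(M^{p-1})$.*

Let a cell $\Delta$ have $f_\Delta$ facets and $v_\Delta$ vertices, so that $v_\Delta\le f_\Delta^{\,p}$. Every cell with a facet on $H_i$ meets one of the two hyperplanes $\ell_i=\pm\zeta$, provided $\zeta>0$ is small. Applying the zone theorem to these and summing over $i$ gives

$$\sum_\Delta f_\Delta v_\Delta\le K_pM^p$$

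with a constant $K_p$.

Let $X$ be the number of cells that are not fixed. Each bad vertex belongs to such a cell. Treating separately the cells with at most $d$ facets and those with more, we obtain, for every $d\ge1$,

$$\kappa^2\binom Mp\le d^pX+K_pM^p/d.$$

For a sufficiently large $d=d(p)$ this gives $X\ge c_p\Phi(M,p)$ with $c_p>0$, which proves theorem 3. ∎

## 5. Conclusion

For fixed rank, the count of cells gives the correct asymptotic number of periodic states of the generalized Hebb network. These states can be divided into cycles of any common length $T\ge2$, with no other attractors. For $p\ge2$, a network can therefore hold more states in two-cycles, by a factor bounded away from one, than any network of the same large size and rank can hold as fixed points.

Several questions remain open. Our constant $c_p$ is extremely small, and we do not know the best constant for fixed points even when $p=2$. We have made no attempt to keep the weights small. Finally, theorem 2 does not give the exponential growth rate of the longest period when $p$ is a fixed fraction of $M$.

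## Appendix A. Proof of proposition 1

We place the grid of the site $v$ near the point $Dv$. The large number $D$ is fixed after the linear forms and slabs below have been chosen.

*Step 1. Neighbourhoods of the sites.* Choose a basis of linear forms $w_1,\dots,w_p$, each taking distinct values at distinct sites. Put $w_0=\sum_{j\ge1}\mu_jw_j$, with generic $\mu_j$, so that

$$\sum_{j=1}^p\mu_jw_j(v_j-v_0)\ne0 \tag{A.1}$$

whenever the sites $v_0,\dots,v_p$ are not all equal. In particular, $w_0$ also separates the sites. Let

$$\Omega=\{q:-\rho<w_j(q)\le\rho\ \text{ for } j=0,\dots,p\}$$

with $\rho$ so large that $\Omega\supset A_v^{-1}G$ for every $v$. Put $\Omega_v=Dv+\Omega$, and attach to $v$ the local coordinate $x=A_v(q-Dv)$. Define

$$\chi_0(q)=\sum_{j=0}^p\Big(1-\sum_v[-\rho<w_j(q-Dv)\le\rho]\Big).$$

This step function has $O_{k,p}(1)$ neurons. For large $D$ each bracket is $0$ or $1$. If $\chi_0(q)=0$, there are sites $v_j$ with $-\rho<w_j(q-Dv_j)\le\rho$ for all $j$. Then $D$ times the sum in (A.1) is bounded, so the $v_j$ coincide when $D$ is large. Thus $\chi_0$ vanishes exactly on the disjoint union of the $\Omega_v$.

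*Step 2. Localization of the slabs.* The set $G_v=\mathbb Z^p\cap A_v\Omega$ is finite and contains $G$. Add to $Z_v$ another $2p$ slabs that cover $G_v\setminus G$ and miss $G$.

Shift and then tilt each slab attached to $v$ slightly, without changing its intersection with $G_v$. The slabs of $Y$ are moved together, so that they remain disjoint. We can arrange that the linear form defining each slab, written in the variable $q$, separates the sites. For large $D$, a slab attached to $v$ then misses $\Omega_u$ for all $u\ne v$.

*Step 3. The shared neurons.* Put

$$\phi(\xi)=\sum_{j=1}^{n-1}[\xi>j-\tfrac12]\qquad F_0(q)=\lambda\sum_{a=1}^k\alpha_a\,\phi(\langle\alpha_a,q\rangle-Da^p).$$

This uses fewer than $kn$ neurons. On $\Omega_v$, the terms whose hyperplanes (3.1) do not contain $v$ are constant when $D$ is large. Hence $F_0=B_v\phi(x)+\text{constant}$ on $\Omega_v$, where $\phi$ acts coordinatewise.

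Add to $F_0$ the functions $A_{v^+}^{-1}g_v(x)$ for all $v$, and the function $D(u_1-u_2)[x\in Y]$, each in the local coordinate of its own site. Adjust the constant on each $\Omega_v$ by means of the slab $-\rho<w_1(q-Dv)\le\rho$. We obtain a step map $F$ such that, on $\Omega_v$,

$$F(q)=Dv'+A_{v'}^{-1}y\qquad y=A_{v^+}B_v\phi(x)+g_v(x) \tag{A.2}$$

with $v'$ as in (3.2). Here we have used $A_{u_1}=A_{u_2}=1$.

The vector $y$ is integral even when $x$ is not, and it is bounded independently of $D$. So, for large $D$, if $q\in\Omega_v$ and $F(q)\in\Omega_u$, then $u=v'$ and $y\in G_{v'}$.

*Step 4. Selection of $N$ cycles.* Let $\chi$ be the sum of $\chi_0$ and the indicators of all forbidden slabs, and let $U=\{\chi=0\}$. By step 3, each point of $F(U)\cap U$ lies in some $\Omega_v$ and has local coordinate $x\in G\setminus Z_v$. At such a point $\phi(x)=x$, so (A.2) agrees with (3.2). The cycles of $F$ contained in $U$ are therefore exactly the cycles of the scheme.

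Take a linear form $w$ that is injective on the points of these cycles, and add $[w(q)>c]$ to $\chi$. As $c$ decreases, the cycles cease to be contained in $U$ one at a time. Choose $c$ so that $N$ remain.

*Final step. Removal of all other cycles.* The function $\chi$ has non-negative integer values, and $U$ is bounded. Let $q_0$ be a point of one of the $N$ cycles.

Choose a vector $\omega$ parallel to none of the hyperplanes used in $F$ and $\chi$. Far enough along any ray of direction $\omega$, these two functions take values $F_\infty$ and $\chi_\infty$ that do not depend on the ray. Let $V$ be the finite range of $F$, and put $V'=V\cup(V+q_0-F_\infty)$. Take a half-space $\Pi=\{\langle\omega,q\rangle>c'\}$ disjoint from $V'\cup U$. For large $L$ define

$$\tilde F(q)=F(q)+L\chi(q)\,\omega+(q_0-F_\infty-L\chi_\infty\omega)\,[q\in\Pi].$$

Then $\tilde F=F$ on $U$. Every value of $\tilde F$ has the form $z+jL\omega$ with $z\in V'$ and $j\in\mathbb Z$.

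- If $j\ge1$, this point lies in $\Pi$, and $\tilde F$ sends it to $q_0$.
- If $j\le0$, it lies outside $\Pi$. If it also lies outside $U$, its image is of the first kind.

A cycle of $\tilde F$ that left $U$ would therefore contain $q_0$, whose orbit stays in $U$. So $\tilde F$ has exactly the $N$ selected cycles. It uses at most $kn+2m+O_{k,p}(1)$ neurons. ∎

## Appendix B. Proof of theorem 2

*Step 1. Shortening a cycle.* Let a step map $F$, with range $V$, have only one cycle $q_1,\dots,q_T$. Given $T'\le T$, put $b=q_1-F(q_{T'})$. Choose a slab $\Sigma$ containing $q_{T'}$ and no other point of the finite set $V\cup(V+b)$.

The map $F+b\,[q\in\Sigma]$ takes its values in this set. There it agrees with $F$, except that it sends $q_{T'}$ to $q_1$. Every orbit of $F$ reaches $q_{T'}$, so the new map has only one cycle, of period $T'$. The cost is two neurons.

*Step 2. Products.* Let two step maps each have only one cycle, with periods $T_1$ and $T_2$. Shorten the first period to a power of two and the second to an odd number, losing at most half of each. The direct product then has only one cycle, of period at least $T_1T_2/4$. The dimensions add, and so do the numbers of neurons, with four extra.

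*Final step.* Choose $p_0$ with $(8e\sqrt{2p_0})^{-1/p_0}\ge1-\epsilon$. The case $T=1$ is trivial, and theorem 1 covers all $p<p_0$. For $p\ge p_0$ write

$$p=p_1+\dots+p_r\qquad p_0\le p_j<2p_0\qquad M_j=\lfloor Mp_j/p\rfloor-4.$$

Suppose that $M/p$ is large in terms of $p_0$. Theorem 1 gives an $(M_j,p_j)$-network with only one cycle, whose period is at least

$$\frac{(Mp_j/p)^{p_j}}{2\,p_j!}\ge\frac{(eM/p)^{p_j}}{2e\sqrt{p_j}}.$$

Combine these networks by step 2. The result has rank at most $p$, at most $M-4$ neurons and only one cycle. Since $r\le p/p_0$ and $\Phi(M,p)\le(eM/p)^p$, its period is at least

$$(eM/p)^p\,(8e\sqrt{2p_0})^{-r}\ge(1-\epsilon)^p\,\Phi(M,p).$$

One more application of step 1 gives the period $T$. ∎
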